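\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\rank}{rank}

\title{Universality of Kolmogorov--Arnold networks can begin at any depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Kolmogorov--Arnold networks (KANs) whose edges carry affine functions
and one further function $\sigma$. For continuous $\sigma$, results of
Ismailov show that if some fixed number of hidden layers gives universality,
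then two do. How far does this collapse of depth extend? For every $L\ge2$ we
construct a bounded Borel function $\sigma$ for which $L$ hidden layers are
universal, while shallower networks of any width approximate no continuous
function on a cube better than affine functions do. We also determine all ways
in which approximation power can grow with depth. For arbitrary $\sigma$, the
continuous functions approximable with $\ell$ nested applications of $\sigma$
are the polynomials of degree at most some $d_\ell$, or all continuous
functions ($d_\ell=\infty$). A sequence $(d_\ell)$ occurs if and only if
$d_{\ell+m}\ge d_\ell d_m$. Finally, the collapse fails for continuous $\sigma$
as well once derivatives are to be approximated: for every $L\ge2$ there is a
bounded Lipschitz function $\sigma$ for which approximation of $C^1$ functions
in $W^{1,\infty}$ requires exactly $L$ hidden layers.
\end{abstract}

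\section{Introduction}

A Kolmogorov--Arnold network carries a function of one variable on each edge,
and its nodes add the numbers they receive. The model was proposed by Liu et
al.~\cite{Liu}. It is named after the superposition theorem
\cite{Kolmogorov}, which writes a continuous function on $Q=[0,1]^n$ as
\[
f(x)=\sum_{k=1}^{2n+1}\Phi_k\Bigl(\sum_{j=1}^n\psi_{kj}(x_j)\Bigr).
\]
The outer functions in this formula change with $f$. We consider the setting
of Ismailov~\cite{Ismailov}, where only one non-affine function is available
and it is fixed beforehand.

\begin{definition}
Let $\sigma:\R\to\R$. A \emph{$\sigma$-KAN with $L$ hidden layers} is given by
\[
h^{(0)}_j=x_j\quad(1\le j\le n),\qquad
h^{(i)}_k=\sum_j\psi^{(i)}_{kj}\bigl(h^{(i-1)}_j\bigr)\quad(1\le i\le L+1),
\]
where every $\psi^{(i)}_{kj}$ is affine or is $\sigma$. Layer $L+1$ consists of
the output node, and the hidden layers have arbitrary finite widths. A class of
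networks is \emph{universal} if, for every $n$ and every compact
$K\subset\R^n$, each $f\in C(K)$ is a uniform limit on $K$ of networks from the
class. The networks need not be continuous.
\end{definition}

For continuous $\sigma$, two hidden layers are universal exactly when $\sigma$
is not a polynomial, and unrestricted depth is universal exactly when $\sigma$
is not affine \cite[Theorems 3.1 and 5.1]{Ismailov}. A polynomial $\sigma$
yields polynomials of bounded degree at each fixed depth. So the least
universal depth, when it exists, is at most two. We ask whether the regularity
hypothesis behind this collapse can be dropped, and whether its conclusion can
be strengthened to include derivatives.

The known criteria show the same collapse. Leshno, Lin, Pinkus and
Schocken~\cite{LLPS} proved that a multilayer perceptron (MLP) with a
nonpolynomial activation needs only one hidden layer, and they allowed certain
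discontinuities. Their result extends to all locally Riemann integrable
activations \cite{Hornik,Pinkus}. For a nonpolynomial $C^1$ activation, one
hidden layer also approximates first derivatives \cite[Section 4]{Pinkus}.
Non-affinity appears as the condition for unrestricted depth in
\cite{GorbanWunsch,KidgerLyons}, and recently in \cite{Ismailov2} for two fixed
generators and in \cite{Kratsios} for definable dictionaries. The depth
separations of \cite{EldanShamir,Telgarsky} concern the size of networks, and
disappear when width is unrestricted. Separations at unrestricted width are
known for complex-valued networks \cite{Voigtlaender} and on noncompact domains
\cite{vanNuland}, but they distinguish only one hidden layer from two. We know
of no earlier activation whose least universal depth is finite and greater than
two.

We show that every depth $L\ge2$ is the least universal depth of some bounded
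Borel function $\sigma$ (Theorem~\ref{thm:depth}). The transition is as abrupt
as possible: with fewer than $L$ hidden layers, the best approximation error of
every $f\in C(Q)$ equals its distance from the affine functions. There is also
a bounded Borel $\sigma$, not almost everywhere a polynomial on any interval,
for which this remains so at every depth. Thus both criteria of
\cite{Ismailov} fail for bounded Borel functions. Ordinary MLPs have a similar
hierarchy (Corollary~\ref{cor:mlp}).

We then give a complete classification. Every function $\sigma$ has a sequence
of degrees $d_\ell$ that describes what can be approximated with $\ell$ nested
applications of $\sigma$ (Proposition~\ref{prop:degrees}). Continuous
functions produce only the sequences $d_\ell=d^\ell$ and $d_\ell=\infty$. In
general, the sole restriction is $d_{\ell+m}\ge d_\ell d_m$, and Borel
functions realize all such sequences (Theorem~\ref{thm:classification}).

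Our last result stays within the hypotheses of \cite{Ismailov}. For every
$L\ge2$ there is a bounded Lipschitz $\sigma$ for which two hidden layers
approximate function values, while uniform approximation of gradients requires
exactly $L$ hidden layers (Theorem~\ref{thm:lipschitz}).

All lower bounds are proved for the essential supremum, so they do not rest on
the behavior of a network on a null set.

\section{A simple description of the approximable functions}

We begin with the restrictions that hold for every $\sigma$, measurable or not.
Let $\cN_0$ be the space of affine functions on $\R^n$, and put
\[
\cN_{\ell+1}=\operatorname{span}\bigl(\cN_0\cup\{\sigma\circ F:F\in\cN_\ell\}\bigr).
\]
Thus $\ell$ counts nested applications of $\sigma$, and affine operations are
free. A $\sigma$-KAN with $L$ hidden layers belongs to $\cN_{L+1}$. Conversely,
for $\ell\ge1$, each member of $\cN_\ell$ is a $\sigma$-KAN with $2\ell$ hidden
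layers.

Let $d_\ell(\sigma)\in\{1,2,\dots,\infty\}$ be the supremum of the integers $k$
such that $t^k$ is a uniform limit on $[0,1]$ of univariate members of
$\cN_\ell$. We call $(d_\ell(\sigma))_{\ell\ge1}$ the \emph{degree sequence} of
$\sigma$. The next proof uses the smoothing argument of \cite{LLPS}.

\begin{proposition}\label{prop:degrees}
Let $\sigma:\R\to\R$ be arbitrary and write $d_\ell=d_\ell(\sigma)$.
\begin{itemize}
\item[(i)] If $d_\ell=\infty$, then $\cN_\ell$ is universal. Otherwise,
$f\in C(Q)$ is a uniform limit of members of $\cN_\ell$ if and only if it is a
polynomial of total degree at most $d_\ell$.
\item[(ii)] For all $\ell,m\ge1$ we have $d_{\ell+m}\ge d_\ell d_m$.
\end{itemize}
\end{proposition}

\begin{proof}
Approximability by $\cN_\ell$ is preserved by linear combinations, affine
substitutions and uniform limits. Suppose that $f\in C[0,1]$ is approximable
and is not a polynomial of degree less than $k$. Some mollification $g$ of $f$,
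defined on a smaller interval, then has $g^{(k)}(b)\ne0$ at an interior point
$b$. The function $g$ is approximable, being a uniform limit of combinations of
translates of $f$. Since
\[
w^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj g(b+jwt)\longrightarrow g^{(k)}(b)\,t^k
\qquad(w\to0)
\]
locally uniformly, $t^k$ is approximable on every compact interval.

It follows that all powers $t^k$ with $k\le d_\ell$ are approximable on compact
intervals. Powers of linear forms span the homogeneous polynomials, so all
polynomials of degree at most $d_\ell$ are approximable on compact subsets of
$\R^n$. For $d_\ell=\infty$ this gives universality. If $d_\ell<\infty$ and
$f\in C(Q)$ is approximable, the first paragraph shows that $f$ is a polynomial
of degree at most $d_\ell$ on every segment. Interpolation in each coordinate
shows that $f$ is a polynomial, and a generic segment detects its total degree.
This proves (i).

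For (ii), approximate $t^j$ on $[0,1]$ by $F\in\cN_\ell$ and $t^k$ on $[-1,2]$
by $G\in\cN_m$. Then $G\circ F\in\cN_{\ell+m}$, and as soon as $F$ maps $[0,1]$
into $[-1,2]$,
\[
|G(F(t))-t^{jk}|\le\sup_{y\in[-1,2]}|G(y)-y^k|+|F(t)^k-t^{jk}|.
\]
The right-hand side can be made uniformly small.
\end{proof}

\textbf{Remark.} If $\sigma$ is locally Riemann integrable, the Riemann sums for
its mollifications converge locally uniformly (see \cite{Hornik,Pinkus}). Hence
$d_1=\infty$, unless $\sigma$ agrees almost everywhere with a polynomial. If
that polynomial has degree $d$, then $d_1\ge d$, and by induction every member
of $\cN_\ell$ agrees almost everywhere with a polynomial of degree at most
$\max(d,1)^\ell$. So $d_\ell=\max(d,1)^\ell$. The two criteria of
\cite{Ismailov}, read almost everywhere, therefore hold in this class.

\section{A selection lemma and formal networks}

This section prepares two tools. The first will let us prescribe the behavior
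of $\sigma$ independently on different edges. The second records which edges
have the same argument.

We write $|E|$ for Lebesgue measure and use the following chain rule
\cite{SerrinVarberg}. If $q$ is a bounded Borel function, $\omega$ is its
primitive, and $\alpha$ is Lipschitz on an interval, then
\begin{equation}\label{eq:chain}
(\omega\circ\alpha)'=(q\circ\alpha)\,\alpha'\quad\text{almost everywhere}.
\end{equation}
In particular, $\alpha'=0$ almost everywhere on the preimage of a null set.

Sets that meet every interval in positive measure, as do their complements, are
classical (see \cite{Rudin}). We need a version that works for several
functions at once.

\begin{lemma}\label{lem:selection}
There is a Borel function $\kappa:\R\to\{0,1,2,\dots\}$, vanishing outside a set
of measure at most $1/16$, with the following property. Let
$\alpha_1,\dots,\alpha_m$ be Lipschitz functions with pairwise disjoint ranges
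on a nondegenerate compact interval $J$. Let $k_1,\dots,k_m$ be positive
integers, and put
\[
E_0=J,\qquad E_i=\{x\in J:\kappa(\alpha_j(x))=k_j\text{ for all }j\le i\}.
\]
Suppose that there is $c_0>0$ such that, for each $i$, either
$\alpha_i'\ge c_0$ almost everywhere on $E_{i-1}$ or $\alpha_i'\le-c_0$ almost
everywhere on $E_{i-1}$. Then $|E_m|>0$.
\end{lemma}

\begin{proof}
Let $(R_\nu,k(\nu))_{\nu\ge1}$ run through all pairs consisting of an open
interval with rational endpoints and a positive integer, each pair occurring
infinitely often. We construct finite unions of open intervals
$G_\nu\subset R_\nu$. Put $\delta_0=1/16$. Given $G_1,\dots,G_{\nu-1}$, choose
$\rho_\nu\in(0,1/\nu)$ so that the closed $\rho_\nu$-neighborhood $P_\nu$ of the
set of all their endpoints has measure less than $1/\nu$. Let $G_\nu$ consist of
one or more disjoint intervals of a common length $\delta_\nu\le\rho_\nu$,
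chosen so that every subinterval of $R_\nu$ of length $\rho_\nu/\nu$ contains
one of them and $|G_\nu|\le2^{-\nu}\delta_{\nu-1}$. Then
\[
T_\nu:=\bigcup_{\mu>\nu}G_\mu\quad\text{satisfies}\quad
|T_\nu|\le2^{-\nu}\delta_\nu\qquad(\nu\ge0).
\]
Set $\kappa=k(\nu)$ on $G_\nu\setminus T_\nu$ for each $\nu\ge1$, and $\kappa=0$
elsewhere.

Suppose that $i<m$ and $|E_i|>0$. We show that $|E_{i+1}|>0$. Let $C$ be a
common Lipschitz constant of the $\alpha_j$. Take a rational open interval $R$
that contains $\alpha_{i+1}(J)$ and misses the other ranges, and let
$\nu\to\infty$ through indices with $(R_\nu,k(\nu))=(R,k_{i+1})$.

For $j\le i$ we have $\alpha_j'\ne0$ almost everywhere on $E_i$. The image
under $\alpha_j$ of Lebesgue measure on $E_i$ is therefore absolutely
continuous. Since $|P_\nu\cup T_\nu|\to0$, for large $\nu$ there is $x\in E_i$
with
\[
\alpha_j(x)\notin P_\nu\cup T_\nu\quad(j\le i),\qquad
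J':=[x-\rho_\nu/C,\ x+\rho_\nu/C]\subset J.
\]
For $x'\in J'$ and $j\le i$, the points $\alpha_j(x')$ and $\alpha_j(x)$ lie in
the same sets among $G_1,\dots,G_{\nu-1}$, and neither lies in $G_\nu$. Hence
$\kappa(\alpha_j(x'))=k_j$ unless $\alpha_j(x')\in T_\nu$.

Put $D_j=J'\setminus E_j$. By \eqref{eq:chain}, the integral of
$\mathbf 1_{T_\nu}(\alpha_j)\alpha_j'$ over $J'$ has absolute value at most
$|T_\nu|$. The integrand has one sign on $E_{j-1}$, so
\[
c_0|D_j\setminus D_{j-1}|\le|T_\nu|+C|D_{j-1}|\qquad(j\le i).
\]
As $D_0$ is empty, $|D_i|=O(|T_\nu|)=o(\delta_\nu)$. The interval
$\alpha_{i+1}(J')$ has length at least $c_0|J'|-(c_0+C)|D_i|$, which exceeds
$\rho_\nu/\nu$ for large $\nu$. It thus contains a component of $G_\nu$, and
$\kappa=k_{i+1}$ on a subset of this component of measure at least
$\delta_\nu/2$. The preimage of that subset in $J'$ has measure at least
$\delta_\nu/(2C)$, which exceeds $|D_i|$ for large $\nu$. Therefore
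$|E_{i+1}|>0$.
\end{proof}

We next regard networks as formal expressions. Let $\cT_0$ be the real vector
space with basis $1,X_1,\dots,X_n$. Let $\cT_{\ell+1}\supset\cT_\ell$ have as
its basis $1,X_1,\dots,X_n$ and one symbol $[A]$ for every
$A\in\cT_\ell\setminus\R1$. Elements of these spaces are \emph{terms}, and
those in $\R1$ are \emph{constant}. The symbol $[A]$ is an \emph{atom} with
\emph{argument} $A$. The \emph{rank} of a term is the least $\ell$ for which it
lies in $\cT_\ell$. An atom \emph{occurs} in a term if it has a nonzero
coefficient there or, recursively, occurs in the argument of an atom that has
one.

Evaluation is the linear map $A\mapsto A^\sigma$ given by
\[
1^\sigma=1,\qquad X_j^\sigma=x_j,\qquad [A]^\sigma=\sigma\circ A^\sigma.
\]
It maps $\cT_\ell$ onto $\cN_\ell$. Each node of a $\sigma$-KAN has a term that
evaluates to its function. Affine edges and sums act in the obvious way, and a
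$\sigma$-edge sends a nonconstant term $A$ to $[A]$ and a constant $a$ to
$\sigma(a)$.

Fix an integer $\ell\ge2$ and real numbers $\lambda>1$, $c\ne0$ and $a$. For a
nonconstant term $U$ put
\begin{equation}\label{eq:B}
V_1=[-U]+c[-\lambda U],\qquad V_{j+1}=[V_j],\qquad B(U)=a+V_{\ell-1}.
\end{equation}
We call the atoms
\[
[-U],\ [-\lambda U],\ [V_1],\dots,[V_{\ell-2}],\ [B(U)]
\]
the \emph{chain} of $[U]$, and the last one its \emph{end}. We have
$B(U)^\sigma=b\circ U^\sigma$, where
\begin{equation}\label{eq:b}
b(t)=a+\sigma^{\circ(\ell-2)}\bigl(\sigma(-t)+c\,\sigma(-\lambda t)\bigr)
\end{equation}
and $\sigma^{\circ k}$ is the $k$-th iterate of $\sigma$.

\begin{lemma}\label{lem:chains}
Chains have the following properties.
\begin{itemize}
\item[(a)] The term $V_j$ determines $j$, $\lambda$ and $U$. Also
$\rank[B(U)]=\rank U+\ell$.
\item[(b)] If $[B(U)]$ occurs in the output term of a $\sigma$-KAN, the network
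has at least $\ell$ hidden layers.
\item[(c)] If $c=1$ and $u$ is affine, then $\sigma\circ u+\sigma\circ b\circ u$
is a $\sigma$-KAN with $\ell$ hidden layers.
\item[(d)] Let some atoms occurring in a term $F$ be called \emph{masked}.
Attach a chain to each, and suppose that no member of these chains is masked.
Then the atoms occurring in $F$ and the members of the chains can be listed
without repetition so that every atom follows those occurring in its argument,
and every masked atom follows its chain.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Remove brackets from $V_j$ until a combination of two atoms appears. This
takes $j-1$ steps. The two arguments are proportional, and since $\lambda>1$
they determine $\lambda$ and $U$. Each bracket raises the rank by one.

(b) By induction on layers, if $[A]$ occurs in the term of a node, then $A$ is
the term of a node in an earlier layer. Let there be $L$ hidden layers. Then
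$B(U)$ belongs to a layer of index at most $L$. Going down the chain, we find
that $-U$ and $-\lambda U$ belong to layers of index at most $L-\ell+1$. They
cannot both be input variables, so $L-\ell+1\ge1$.

(c) The first hidden layer computes $u$, $-u$ and $-\lambda u$. Layer $j+1$
computes the value of $V_j$ by $\sigma$-edges and copies $u$. A constant edge
into layer $\ell$ adds $a$. Both output edges carry $\sigma$, and unused edges
carry zero.

(d) Go through the atoms occurring in $F$ in order of increasing rank. Just
before listing a masked atom, list its chain in order. Skip atoms already
listed. Since no member of a chain is masked, no masked atom is listed too
early.
\end{proof}

\section{Universality with a fixed Borel edge function}

In this section we hide polynomials inside $\sigma$, much as a one-time pad
hides a message. On certain intervals, $\sigma(t)$ is a polynomial minus the
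irregular function $\sigma(b(t))$, up to a small error. A network deep enough
to compute $\sigma(b(t))$ recovers the polynomial. The main task is to show
that there is no other way to extract anything from $\sigma$.

Let $g_1,g_2,\dots$ be the affine functions on $\R$ with rational coefficients,
and let $g_0=0$. Define
\[
\tau(t)=
\begin{cases}
g_{\kappa(t)}(t),&\text{if }|g_{\kappa(t)}(t)|<1/4,\\
0,&\text{otherwise}.
\end{cases}
\]
Let $\Psi$ be the set of polynomials $\psi$ with rational coefficients such
that $|\psi|\le1$ on $[0,1]$. The construction depends on three choices:
\begin{itemize}
\item a polynomial $p$, either $p=0$ or $p(t)=t^d/2$ with $d\ge1$;
\item a function $h$ on $(-1/4,1/4)$, either $h(z)=8z$ or $h(z)=\tan(2\pi z)$;
\item a sequence of pairs $(\ell_r,\psi_r)$, $r\ge1$, with $\ell_r\ge2$ and
$\psi_r\in\Psi$.
\end{itemize}
Put $I_0=[1,3]$, and for $r\ge1$ put $I_r=[4r,4r+1]$ and
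$\varphi_r(t)=\psi_r(t-4r)$. Let $B_r$ and $b_r$ be given by \eqref{eq:B} and
\eqref{eq:b} with
\[
\ell=\ell_r,\qquad a=2,\qquad\lambda=r+1,\qquad
c=\begin{cases}1,&p=0,\\-\lambda^{-d},&p(t)=t^d/2.\end{cases}
\]
In both cases $|c|\le1$ and
\begin{equation}\label{eq:cancel}
p(-t)+c\,p(-\lambda t)=0.
\end{equation}
Now define
\begin{equation}\label{eq:sigma}
\sigma(t)=
\begin{cases}
p(t)+\tau(t),&t\notin\bigcup_{r\ge0}I_r,\\
h(\tau(t)),&t\in I_0,\\
p(t)+\varphi_r(t)-\sigma(b_r(t))+\tau(t)/r,&t\in I_r,\ r\ge1.
\end{cases}
\end{equation}
This definition is not circular. For $t>0$, \eqref{eq:cancel} gives
$|\sigma(-t)+c\sigma(-\lambda t)|<1/2$, and the first line of \eqref{eq:sigma}
maps $(-1/2,1/2)$ into itself. Hence $b_r(t)\in I_0$, and the third line uses
only values given by the first two. The function $\sigma$ is Borel, and
\begin{equation}\label{eq:unmask}
|\sigma(t)+\sigma(b_r(t))-p(t)-\varphi_r(t)|<1/r\qquad(t\in I_r,\ r\ge1).
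\end{equation}

To each term $A$ we attach a polynomial $A^*$ on $\R^n$, by recursion on rank.
The map $A\mapsto A^*$ is linear, with $1^*=1$ and $X_j^*=x_j$. Call an atom
$[A]$ \emph{special} if $A^*\equiv2$ and $A=B_r(U)$ for some $r$ and $U$. By
Lemma~\ref{lem:chains}(a), $r$ and $U$ are then unique. Set
\begin{equation}\label{eq:star}
[A]^*=
\begin{cases}
\varphi_r\circ U^*,&\text{if $[A]$ is special and }A=B_r(U),\\
p\circ A^*,&\text{otherwise}.
\end{cases}
\end{equation}
The next proposition says that the graph of a network accumulates on the whole
graph of its polynomial.

\begin{proposition}\label{prop:shadow}
Let $F$ be a term. Assume either that $h(z)=\tan(2\pi z)$, or that
$p\in\{0,t/2\}$ and no atom of the form $[B_r(U)]$ occurs in $F$. Then, for all
$x^0\in\R^n$ and $\varepsilon>0$, the set
\[
\{x:|x-x^0|<\varepsilon,\ |F^\sigma(x)-F^*(x^0)|<\varepsilon\}
\]
has positive measure. Consequently,
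\begin{equation}\label{eq:lower}
\|f-F^\sigma\|_{L^\infty(Q)}\ge\max_Q|f-F^*|\qquad\text{for all }f\in C(Q).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that some atom occurs in $F$.

We first collect all values of $\sigma$ that will matter. Call an atom $[U]$
occurring in $F$ masked if $U^*(x^0)\in I_r$ for some $r\ge1$, and attach to it
the chain with end $[B_r(U)]$. The atoms $[U]$, $[-U]$ and $[-\lambda U]$ are
not special, because the polynomials of their arguments differ from $2$ at
$x^0$. By \eqref{eq:cancel}, $V_1^*=0$. It follows that every $V_j^*$ is zero
and that $B_r(U)^*=2$. Thus no member of the chain is masked, only its end is
special, and
\begin{equation}\label{eq:masked}
[U]^*=p\circ U^*,\qquad[B_r(U)]^*=\varphi_r\circ U^*.
\end{equation}
List the atoms as $[A_1],\dots,[A_m]$ according to
Lemma~\ref{lem:chains}(d). If $[A_i]$ is masked, let $i'<i$ be the index of the
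end of its chain. Put $y_i^0=[A_i]^*(x^0)$.

Next we move to general position. Replacing $X_j$ by $x_j$ and $[A_j]$ by a
variable $y_j$ turns $A_i$ into an affine function $a_i(x,y)$ on
$\R^n\times\R^m$, depending only on $x,y_1,\dots,y_{i-1}$. These functions are
nonconstant and pairwise different. So there are points $(x^1,y^1)$,
arbitrarily close to $(x^0,y^0)$, at which the numbers $t_i=a_i(x^1,y^1)$ are
distinct and are not integers. There is also a vector
$(e,v)\in\R^n\times\R^m$, with $e\ne0$, on which none of the linear parts of the
$a_i$ vanishes. Following \eqref{eq:sigma}, put
\[
\Phi_i(t,z,y)=
\begin{cases}
p(t)+z,&t_i\notin\bigcup_{r\ge0}I_r,\\
h(z),&t_i\in I_0,\\
p(t)+\varphi_r(t)-y_{i'}+z/r,&t_i\in I_r,\ r\ge1.
\end{cases}
\]
The intervals $I_r$ are closed and form a locally finite family. For
$(x^1,y^1)$ close enough to $(x^0,y^0)$, the inclusion $t_i\in I_r$ therefore
implies $A_i^*(x^0)\in I_r$. In particular, $i'$ is defined in the third case.

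We claim that, if $(x^1,y^1)$ is close enough, each equation
\[
y_i^1=\Phi_i(t_i,z_i,y^1)
\]
has a solution with $|z_i|<1/4$. In the first case $[A_i]$ is not special,
since otherwise $t_i$ would be near $2$. Then $z_i$ is small by
\eqref{eq:star}. In the third case $z_i$ is small by \eqref{eq:masked}. In the
second case we need $y_i^1$ to lie in the range of $h$, which is automatic for
the tangent. Under the other assumption of the proposition, every special atom
in the list is the end of an attached chain. Hence $y_i^0$ is a value of $p$ on
$I_0$ or of some $\varphi_r$ on $I_r$. So $|y_i^0|\le3/2$, while the range of
$h$ contains $(-2,2)$. This proves the claim.

We now replace $\tau$ by a separate affine function at each atom. Given affine
functions $\theta_1,\dots,\theta_m$, define recursively
\[
\alpha_i(x)=a_i(x,y(x)),\qquad
y_i(x)=\Phi_i\bigl(\alpha_i(x),\theta_i(\alpha_i(x)),y(x)\bigr).
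\]
Only $y_j(x)$ with $j<i$ appear on the right. If $\theta_i(t_i)=z_i$ for all
$i$, these functions are smooth near $x^1$, and $y(x^1)=y^1$. The slopes of the
$\theta_i$ can be chosen one after another so that $\partial_ey_i(x^1)=v_i$.
Indeed, once this holds for the indices below $i$, we have
$\partial_e\alpha_i(x^1)\ne0$, and $\partial_z\Phi_i$ never vanishes.

With these choices, the numbers $\alpha_i(x^1)$ are distinct, each lies in the
same component of $\R\setminus\mathbb Z$ as $t_i$, and
\[
|\theta_i(\alpha_i(x^1))|<1/4,\qquad\partial_e\alpha_i(x^1)\ne0.
\]
All these conditions survive a small change of the coefficients of the
$\theta_i$. We may thus take $\theta_i=g_{k_i}$ with $k_i\ge1$, while moving
$y(x^1)$ as little as we wish. The conditions then hold throughout a small
closed ball $\Omega$ about $x^1$, on which the ranges of the $\alpha_i$ are
disjoint.

Apply Lemma~\ref{lem:selection} to the chords of $\Omega$ parallel to $e$. By
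Fubini's theorem, the set of $x\in\Omega$ with $\kappa(\alpha_i(x))=k_i$ for all
$i$ has positive measure. At such a point
$\tau(\alpha_i(x))=\theta_i(\alpha_i(x))$, and \eqref{eq:sigma} gives, by
induction on $i$,
\[
A_i^\sigma(x)=\alpha_i(x),\qquad[A_i]^\sigma(x)=y_i(x).
\]
Therefore $F^\sigma(x)$ and $F^*(x^0)$ are the values of one fixed affine
function at $(x,y(x))$ and at $(x^0,y^0)$. These two points can be made
arbitrarily close, which proves the first assertion. Applying it at every
interior point of $Q$ gives \eqref{eq:lower}.
\end{proof}

We can now place the onset of universality at any prescribed layer.

\begin{theorem}\label{thm:depth}
For every integer $L\ge2$ there is a bounded Borel function $\sigma$ such that:
\begin{itemize}
\item[(i)] $\sigma$-KANs with $L$ hidden layers are universal;
\item[(ii)] for every $n$, every $f\in C(Q)$ and every $\sigma$-KAN $G$ with
fewer than $L$ hidden layers,
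\[
\|f-G\|_{L^\infty(Q)}\ge\min_{u\text{ affine}}\ \max_Q|f-u|.
\]
\end{itemize}
There is also a bounded Borel function $\sigma$, not almost everywhere equal to
a polynomial on any interval, for which the inequality in (ii) holds at every
depth.
\end{theorem}

\begin{proof}
Take $p=0$, $h(z)=8z$ and $\ell_r=L$, and let $(\psi_r)$ contain each member of
$\Psi$ infinitely often. Then $|\sigma|<4$.

Let $f\in C(K)$. Approximate $f$ by a polynomial, and write the polynomial as a
sum of univariate polynomials of affine functions that map $K$ into $[0,1]$.
Split each summand into sufficiently many equal parts, and perturb the
coefficients to make them rational. This approximates $f$ by a finite sum of
functions $\psi\circ u$, where $\psi\in\Psi$ and $u$ is affine with
$u(K)\subset[0,1]$. For each summand choose a large $r$ with $\psi_r=\psi$, and
substitute $t=4r+u(x)$ in \eqref{eq:unmask}. By Lemma~\ref{lem:chains}(c), the
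summand is within $1/r$ of a $\sigma$-KAN with $L$ hidden layers. These networks
can be placed side by side with a common output node, which proves (i).

If $G$ has fewer than $L$ hidden layers, then by Lemma~\ref{lem:chains}(b) no
atom $[B_r(U)]$ occurs in its output term $F$. So $F^*$ is affine, and (ii)
follows from \eqref{eq:lower}.

For the last assertion, omit the intervals $I_r$, $r\ge1$, and their chains
from the construction. No atom is then masked or special, so \eqref{eq:lower}
holds for every $F$, with $F^*$ affine. By Lemma~\ref{lem:selection} with $m=1$
and $\alpha_1(t)=t$, the function $\tau$ takes each rational value in
$(-1/4,1/4)$ on a subset of positive measure of every interval. Hence $\sigma$
is not almost everywhere a polynomial on any interval.
\end{proof}

The same construction shows that Proposition~\ref{prop:degrees} gives the only
restriction on a degree sequence.

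\begin{theorem}\label{thm:classification}
For a sequence $(d_\ell)_{\ell\ge1}$ in $\{1,2,\dots,\infty\}$, the following
are equivalent:
\begin{itemize}
\item[(i)] $d_{\ell+m}\ge d_\ell d_m$ for all $\ell,m\ge1$;
\item[(ii)] $(d_\ell)$ is the degree sequence of some function $\sigma:\R\to\R$;
\item[(iii)] $(d_\ell)$ is the degree sequence of a Borel function $\sigma$ such
that, for all $n$, all $\ell$ and all $f\in C(Q)$,
\[
\inf_{G\in\cN_\ell}\|f-G\|_{L^\infty(Q)}
=\inf_{\deg P\le d_\ell}\ \max_Q|f-P|,
\]
where $P$ ranges over polynomials.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by
Proposition~\ref{prop:degrees}. Assume (i), and put $d_0=1$. The sequence is
nondecreasing. If $d_1=\infty$, take $\sigma=\sin$. Otherwise take
\[
p(t)=t^{d_1}/2,\qquad h(z)=\tan(2\pi z),
\]
and let $(\ell_r,\psi_r)$ contain infinitely often every pair $(\ell,\psi)$ with
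$\ell\ge2$, $\psi\in\Psi$ and $\deg\psi\le d_\ell$.

As $w\to\infty$, the functions $w^{-d_1}\sigma(-wt)$ tend to $p(-t)$ uniformly
on $[0,1]$. Thus $d_1(\sigma)\ge d_1$, and every translate of $p$ is
approximable by $\cN_1$. Let $\ell\ge2$, and let $k\le d_\ell$ be a positive
integer. Use \eqref{eq:unmask} for arbitrarily large $r$ with
$(\ell_r,\psi_r)=(\ell,t^k)$, and translate $I_r$ to $[0,1]$. Since
$\sigma\circ b_r\in\cN_\ell$, this shows that $t^k$ is approximable by
$\cN_\ell$. Hence $d_\ell(\sigma)\ge d_\ell$ for all $\ell$. By
Proposition~\ref{prop:degrees}, the left side in (iii) is at most the right
side.

For the reverse inequality we show by induction that $\deg F^*\le d_\ell$ for
$F\in\cT_\ell$. It suffices to consider an atom of rank exactly $\ell\ge1$. If
the atom is not special, its polynomial has degree at most
$d_1d_{\ell-1}\le d_\ell$. If it is the special atom $[B_r(U)]$, then $U$ has
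rank $\ell-\ell_r$, and
\[
\deg(\varphi_r\circ U^*)\le d_{\ell_r}d_{\ell-\ell_r}\le d_\ell.
\]
Now \eqref{eq:lower} gives the equality in (iii). For finite $d_\ell$, applying
it to $t^k$ with $k>d_\ell$ gives $d_\ell(\sigma)\le d_\ell$.
\end{proof}

For example, there are Borel functions with degree sequences $d_\ell=\ell!$ and
$d_\ell=2^{\lfloor\ell/100\rfloor}$.

A KAN can pass values through a layer unchanged. The hierarchy does not depend
on this feature. It also holds for ordinary MLPs, which apply $\sigma$ at every
hidden unit and have no skip connections.

\begin{corollary}\label{cor:mlp}
For every $L\ge2$ there is a Borel activation $\sigma$, with $\sigma(t)-t/2$
bounded, such that MLPs with $L$ hidden layers are universal, while every MLP
with fewer hidden layers satisfies the inequality in
Theorem~\ref{thm:depth}(ii).
\end{corollary}

\begin{proof}
Make the choices of Theorem~\ref{thm:depth}, but with $p(t)=t/2$. An MLP with
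fewer than $L$ hidden layers has a term $F$ of rank less than $L$. No atom
$[B_r(U)]$ occurs in $F$, so $F^*$ is affine and \eqref{eq:lower} applies.

An MLP with $L$ hidden layers computes $\sigma(b_r(t))$ exactly. For $t\in I_r$
it can also carry the bounded quantities $t$ and $\sigma(t)$ to the output with
arbitrarily small error, because
\[
-\frac2w\,\sigma\bigl(-w(y+M)\bigr)-M\longrightarrow y\qquad(w\to\infty)
\]
uniformly for $y\ge-M$. Universality follows from \eqref{eq:unmask} as before.
\end{proof}

\section{Universality with a fixed Lipschitz edge function}

If $\sigma$ is Lipschitz, then so is every $\sigma$-KAN, and one can ask for
uniform approximation of a function together with its gradient. For
nonpolynomial $\sigma\in C^1(\R)$, two hidden layers suffice. This follows from
\cite[Section 4]{Pinkus} and the embedding of shallow MLPs in
\cite[Section 3]{Ismailov}. For Lipschitz $\sigma$, every depth $L\ge2$ can be
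the least one that suffices.

\begin{theorem}\label{thm:lipschitz}
For every integer $L\ge2$ there is a bounded Lipschitz function $\sigma$ such
that, for every $n$ and every $f\in C^1(Q)$:
\begin{itemize}
\item[(i)] $f$ is a limit in $W^{1,\infty}(Q)$ of $\sigma$-KANs with $L$ hidden
layers;
\item[(ii)] every $\sigma$-KAN $G$ with fewer than $L$ hidden layers satisfies
\[
\|\nabla f-\nabla G\|_{L^\infty(Q)}\ge\min_{v\in\R^n}\ \max_Q|\nabla f-v|.
\]
\end{itemize}
There is also a bounded nonconstant Lipschitz function $\sigma$ for which the
inequality in (ii) holds at every depth.
\end{theorem}

\begin{proof}
Let $q_1,q_2,\dots$ be the rational numbers in $[-1,1]$, let $q_0=0$, and put
\[
\omega(t)=\int_0^tq_{\kappa(u)}\,du.
\]
Then $\omega$ is $1$-Lipschitz and $|\omega|\le1/16$. It is a variant of the
known Lipschitz functions whose Clarke subdifferential is maximal at every
point (see \cite{BorweinWang}).

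Choose smooth functions $\chi:\R\to[0,1]$ and $\eta:\R\to(0,8]$ with
$|\chi'|\le1$ and $|\eta'|\le1$, such that
\[
\chi=0\text{ on }(-\infty,2],\qquad\chi=1\text{ on }[4,\infty),\qquad
\eta=8\text{ on }(-\infty,4],
\]
and $\eta(t),\eta'(t)\to0$ as $t\to\infty$. Take $B$ and $b$ from \eqref{eq:B}
and \eqref{eq:b} with $\ell=L$, $\lambda=2$, $c=1$ and $a=0$. Define
\begin{equation}\label{eq:lip}
\sigma(t)=\eta(t)\omega(t)+\chi(t)\bigl(\sin t-\sigma(b(t))\bigr).
\end{equation}
For $t\le2$ this means $\sigma(t)=8\omega(t)\in[-1/2,1/2]$. For $t\ge2$ we have
$|b(t)|\le1$, and computing $\sigma(b(t))$ uses $\sigma$ only on $(-\infty,1]$.
So $\sigma$ is well defined, bounded and Lipschitz.

We first prove (i). For $t\ge4$,
\[
\sigma(t)+\sigma(b(t))=\sin t+\eta(t)\omega(t).
\]
Substitute $t=u(x)+2\pi k$, with $u$ affine, and let $k\to\infty$. By
Lemma~\ref{lem:chains}(c), every finite sum of functions $\sin u$ is a limit in
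$W^{1,\infty}(Q)$ of $\sigma$-KANs with $L$ hidden layers. Since
$\sin(u+\beta)+\sin(u-\beta)=2\cos\beta\sin u$, these sums include all real
trigonometric polynomials, which are dense in $C^1(Q)$.

We turn to (ii). Let $F$ be the output term of $G$, and fix $x^0\in\R^n$. Call
an atom $[U]$ occurring in $F$ masked if $U^\sigma(x^0)\ge2$, and attach its
chain. The arguments of the members of this chain have values at most $1$ at
$x^0$, so no member is masked. List the atoms as $[A_1],\dots,[A_m]$ by
Lemma~\ref{lem:chains}(d). As before, $i'$ is the index of the end of the chain
of a masked atom $[A_i]$. Put $\alpha_i=A_i^\sigma$ and
$y_i=\sigma\circ\alpha_i$. Take an open ball $\Omega$ about $x^0$ on which
$\alpha_i<2$ for all unmasked atoms. By \eqref{eq:chain} and \eqref{eq:lip},
almost everywhere on $\Omega$,
\begin{equation}\label{eq:gradient}
\nabla y_i=\bigl(\eta(\alpha_i)s_i+\gamma(\alpha_i)\bigr)\nabla\alpha_i
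-\chi(\alpha_i)\nabla y_{i'},
\end{equation}
where $s_i=q_{\kappa(\alpha_i)}$ and
\[
\gamma=\eta'\omega+\chi'\cdot(\sin-\sigma\circ b)+\chi\cos.
\]
The last summand of \eqref{eq:gradient} is absent for unmasked atoms. The
function $\gamma$ is continuous, vanishes on $(-\infty,2]$, and satisfies
$|\gamma|<3$. The analogue of \eqref{eq:gradient} for the derivative along a
segment in $\Omega$ holds almost everywhere on that segment.

Now regard $s=(s_1,\dots,s_m)$ as a free parameter. Let $W_i$ be the span of
$1,X_1,\dots,X_n,[A_1],\dots,[A_i]$. Start from the gradients of affine
functions, and use linearity and the recursion \eqref{eq:gradient}. This
defines a formal gradient $D_sA(x)\in\R^n$ for each $A\in W_i$. It is a
polynomial in $s_1,\dots,s_i$ with coefficients continuous in $x\in\Omega$.

For nonconstant $A$ and fixed $x$, this polynomial is not identically zero.
This is clear in $W_0$. If $A\in W_i\setminus W_{i-1}$, the derivative of
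$D_sA(x)$ with respect to $s_i$ is a nonzero multiple of $D_sA_i(x)$. As $A_i$
is a nonconstant member of $W_{i-1}$, the assertion follows by induction.

\smallskip
\emph{Claim.} For $A\in W_i$, $s\in[-1,1]^m$, $x^1\in\Omega$ and
$\varepsilon>0$, the set
\[
\{x:|x-x^1|<\varepsilon,\ |\nabla A^\sigma(x)-D_sA(x^1)|<\varepsilon\}
\]
has positive measure.
\smallskip

The claim is trivial for $i=0$. Assume it for $i-1$. Together with the
preceding paragraph, it shows that a nonconstant term in $W_{i-1}$ cannot
evaluate to a constant on any ball in $\Omega$. The terms $A_1,\dots,A_i$ are
distinct members of $W_{i-1}$. Hence the continuous functions
$\alpha_1,\dots,\alpha_i$ take distinct values on a dense open subset of
$\Omega$. By continuity of the formal gradient, we may assume that $x^1$ lies in
this subset. We may then also assume that $s_j=q_{k_j}$ with $k_j\ge1$, and that
$D_sA_j(x^1)\ne0$, for all $j\le i$.

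Choose a direction $e$ orthogonal to none of these vectors. On a small closed
ball about $x^1$, the ranges of $\alpha_1,\dots,\alpha_i$ are disjoint, and each
$e\cdot D_sA_j$ keeps its sign and stays away from zero. On a chord of the ball
parallel to $e$, we have $\partial_e\alpha_j=e\cdot D_sA_j$ at almost every
point where $\kappa(\alpha_l)=k_l$ for all $l<j$. These are the hypotheses of
Lemma~\ref{lem:selection}. By Fubini's theorem, the equalities
$\kappa(\alpha_j)=k_j$, $j\le i$, hold on a subset of the ball of positive
measure. Almost everywhere on that subset, $\nabla A^\sigma=D_sA$. Taking the
ball small enough proves the claim.

It remains to choose $s$ at the point $x^0$. By Lemma~\ref{lem:chains}(b), no
end of a chain occurs in $F$. By Lemma~\ref{lem:chains}(a), different masked
atoms have different ends, and no end coincides with a member $[V_j]$,
$j\le L-2$, of an attached chain. An end cannot coincide with $[-U]$ or $[-2U]$
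for a masked $[U]$ either, since at $x^0$ its argument is at least $-1$ and
theirs are at most $-2$. The following choices are therefore consistent. Put
$s_i=1/8$ for each unmasked atom that is not an end. For each masked atom put
\[
s_i=s_{i'}=\frac{1-\gamma(t)}{\eta(t)+24\chi(t)},\qquad t=\alpha_i(x^0).
\]
The denominator is at least $8$, so $s\in[-1,1]^m$.

At $x^0$, an unmasked atom that is not an end satisfies $D_s[A_i]=D_sA_i$. For
a masked atom it follows that $D_sB(A_i)=-3D_sA_i$, and hence
$D_s[A_{i'}]=-24s_{i'}D_sA_i$. Then \eqref{eq:gradient} gives
\[
D_s[A_i]=\bigl(\eta(t)s_i+\gamma(t)+24\chi(t)s_{i'}\bigr)D_sA_i=D_sA_i.
\]
Thus $D_s[A]=D_sA$ at $x^0$ for every atom $[A]$ occurring in $F$.
Consequently, $D_sF(x^0)$ is the gradient $v$ of the affine function obtained
from $F$ by reading all brackets as ordinary parentheses. This vector does not
depend on $x^0$. Applying the claim at each interior point of $Q$, we obtain
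\[
\|\nabla f-\nabla G\|_{L^\infty(Q)}\ge\max_Q|\nabla f-v|,
\]
which proves (ii).

For the last assertion take $\sigma=8\omega$, which is nonconstant by
Lemma~\ref{lem:selection}. The same argument applies with $\chi\equiv0$,
$\eta\equiv8$, no masked atoms, an arbitrary ball $\Omega$ about $x^0$, and all
$s_i=1/8$.
\end{proof}

The functions in Theorem~\ref{thm:lipschitz} are continuous and nonpolynomial,
so two hidden layers approximate function values by
\cite[Theorem 3.1]{Ismailov}. Additional depth is needed only for the gradient.

The separations proved here concern supremum norms. For a bounded Borel
$\sigma$, the smoothing argument of Section~2 remains valid in $L^p$ with
$1\le p<\infty$, and depth collapses again. Two questions on uniform
approximation remain open. Can the functions in Theorem~\ref{thm:depth} be
taken semicontinuous, or at least of the first Baire class? Which sequences in
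Theorem~\ref{thm:classification} are degree sequences of locally bounded
functions?

\begin{thebibliography}{99}

\bibitem{BorweinWang} J.~M. Borwein and X. Wang, Lipschitz functions with
maximal Clarke subdifferentials are generic, \emph{Proc. Amer. Math. Soc.} 128
(2000), 3221--3229.

\bibitem{EldanShamir} R. Eldan and O. Shamir, The power of depth for
feedforward neural networks, \emph{Proc. COLT}, 2016.

\bibitem{GorbanWunsch} A.~N. Gorban and D.~C. Wunsch, The general approximation
theorem, \emph{Proc. IJCNN}, 1998.

\bibitem{Hornik} K. Hornik, Some new results on neural network approximation,
\emph{Neural Networks} 6 (1993), 1069--1072.

\bibitem{Ismailov} V.~E. Ismailov, Necessary and sufficient conditions for
universality of Kolmogorov--Arnold networks, arXiv:2604.23765, 2026.

\bibitem{Ismailov2} V.~E. Ismailov, Two fixed functions can approximate any
continuous function using only addition and composition, arXiv:2605.26550,
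2026.

\bibitem{KidgerLyons} P. Kidger and T. Lyons, Universal approximation with deep
narrow networks, \emph{Proc. COLT}, 2020.

\bibitem{Kolmogorov} A.~N. Kolmogorov, On the representation of continuous
functions of many variables by superposition of continuous functions of one
variable and addition, \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

\bibitem{Kratsios} A. Kratsios, S. Brugiapaglia, B.~J. Kim, G. Cousins and
H. S\'aez de Oc\'ariz Borde, Algorithmic foundations of deep learning:
complexity-theoretic rates and a characterization of universal approximation,
arXiv:2606.26705, 2026.

\bibitem{LLPS} M. Leshno, V.~Ya. Lin, A. Pinkus and S. Schocken, Multilayer
feedforward networks with a nonpolynomial activation function can approximate
any function, \emph{Neural Networks} 6 (1993), 861--867.

\bibitem{Liu} Z. Liu et al., KAN: Kolmogorov--Arnold networks,
arXiv:2404.19756, 2024.

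\bibitem{vanNuland} T.~D.~H. van Nuland, Noncompact uniform universal
approximation, arXiv:2308.03812, 2023.

\bibitem{Pinkus} A. Pinkus, Approximation theory of the MLP model in neural
networks, \emph{Acta Numerica} 8 (1999), 143--195.

\bibitem{Rudin} W. Rudin, Well-distributed measurable sets, \emph{Amer. Math.
Monthly} 90 (1983), 41--42.

\bibitem{SerrinVarberg} J. Serrin and D.~E. Varberg, A general chain rule for
derivatives and the change of variables formula for the Lebesgue integral,
\emph{Amer. Math. Monthly} 76 (1969), 514--520.

\bibitem{Telgarsky} M. Telgarsky, Benefits of depth in neural networks,
\emph{Proc. COLT}, 2016.

\bibitem{Voigtlaender} F. Voigtlaender, The universal approximation theorem for
complex-valued neural networks, \emph{Appl. Comput. Harmon. Anal.} 64 (2023),
33--61.

\end{thebibliography}

\end{document}
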